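# A SQUARE-ROOT LAW FOR RECOVERING MGDA DIRECTIONS IN FEW PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple gradient descent (MGDA) can be run from products with the Gram matrix of $M$ task gradients. Existing matrix-free methods spend many sequential passes choosing those products. We determine how the number of products scales with $M$ when passes are scarce. Let the gradients have norm at most one and the MGDA direction have norm at least $\gamma$. For small $\gamma$, a single pass needs $\Theta(\min\{M,\sqrt{M\log M}/\gamma\})$ products, with upper and lower bounds matching up to a constant. The algorithm is efficient and assumes nothing about rank or gradient agreement. One further product certifies its answer. Additional passes do not lower the exponent of $M$. With $r\le\gamma^{-2/3}/100$ passes, finding any weighting that descends on all tasks takes $\Omega(\sqrt M/r^9)$ products per pass, and $\Omega(M/r^9)$ without randomness. Since $\widetilde O(\gamma^{-2/3})$ passes of one product each suffice, the cost has a threshold: for $\gamma=M^{-o(1)}$, batches of size $M^{0.49}$ save at most a polylogarithmic factor in passes, while one batch of size $M^{0.51}$ finishes the job. The randomized lower bounds come from a positive semidefinite perturbation that barely changes the MGDA problem but hides sparse structure from adaptive queries.

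## 1 INTRODUCTION

Given task gradients $G=[g_1,\dots,g_M]$, MGDA (Désidéri, 2012) moves along $-G\lambda^\star$, where $\lambda^\star$ attains

$$q^\star=\min_{\lambda\in\Delta_M}q(\lambda),\qquad q(\lambda)=\lambda^\top K\lambda,\qquad K=G^\top G, \tag{1}$$

and $\Delta_M$ is the probability simplex. With a signed kernel matrix as $K$, the same program trains a hard-margin support vector machine.

ParetoTrace (Anonymous, 2027) studies (1) through *Gram actions* $v\mapsto Kv$ and characterizes what a given transcript determines. Its measurements show that passes dominate the cost: one pass costs as much as 126 to 166 Gram columns. On conflicting gradients, its few-pass schedule spends about $M$ actions without certifying. That paper leaves open both the minimax action count and the design of a certifying policy that uses few passes (its Appendices A.5.3 and C.8).

We ask how many actions a few-pass policy needs when the gradients are arbitrary. The answer is about $M$ for deterministic policies and about $\sqrt M$ for randomized ones.

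**Contributions.**

- **The one-pass complexity.** We determine it up to a constant factor, including the logarithm (Theorem 1). A second pass with a single action gives a certificate (Corollary 2).
- **A barrier for adaptive policies.** The exponent $1/2$ persists until the number of passes reaches the order needed by a fully sequential method (Theorem 2 and Corollary 1).
- **A masking lemma.** A random positive semidefinite matrix with small diagonal conceals every bounded change on coordinates where the queries have low leverage, even when the queries are dense and adaptive (Lemma 5).

Table 1: Actions per pass needed to reach $q(\lambda)\le1.05\,q^\star$, for $\gamma\le10^{-3}$. The first two rows are proved here. The last follows from Karmarkar et al. (2026a).

| Passes $r$ | Randomized | Deterministic |
|---|---|---|
| $1$ | $\Theta(\min\{M,\sqrt{M\log M}/\gamma\})$ | $\Theta(M)$ |
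| at most $\gamma^{-2/3}/100$ | $\Omega(\sqrt M/r^9)$ | $\Omega(M/r^9)$ |
| $\gamma^{-2/3}\operatorname{polylog}(M/\gamma)$ | $1$ | $1$ |

## 2 BACKGROUND

For $M\ge2$ and $0<\gamma\le1$, let

$$\mathcal K(M,\gamma)=\{K\succeq0:\ K_{ii}\le1\text{ for all }i,\ \ q^\star\ge\gamma^2\}.$$

The *margin* of a weighting is $m(\lambda)=\min_i(K\lambda)_i$. It is positive exactly when $-G\lambda$ is a strict descent direction for every task. By Cauchy–Schwarz,

$$m(\lambda)\le\lambda^{\star\top}K\lambda\le\sqrt{q^\star q(\lambda)}. \tag{2}$$

We use a strong target for upper bounds and a weak one for lower bounds. A weighting $\lambda\in\Delta_M$ is

- *$\epsilon$-faithful* if $m(\lambda)\ge(1-\epsilon)q(\lambda)$;
- *acceptable* if $m(\lambda)>0$ **or** $q(\lambda)\le2q^\star$.

For $\epsilon<1$, a faithful weighting descends on every task, and (2) gives $q(\lambda)\le q^\star/(1-\epsilon)^2$.

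An *$(r,b)$-policy* makes $r$ passes. In each pass it submits at most $b$ arbitrary vectors, chosen from earlier responses and private randomness, and receives their exact actions. It then returns any $\lambda\in\Delta_M$. Here $r,b\ge1$, all maps are Borel, and computation is unrestricted. A policy *succeeds* if, for every $K\in\mathcal K(M,\gamma)$, its output is acceptable with probability at least $2/3$.

For queries $\Omega$ and responses $Y=K\Omega$, the Nyström completion is $K_{\rm sk}=Y(\Omega^\top Y)^\dagger Y^\top$. It satisfies $0\preceq K_{\rm sk}\preceq K$ and $K_{\rm sk}\Omega=Y$. ParetoTrace brackets $q^\star$ between $L_{\rm sk}$, the minimum of $\mu^\top K_{\rm sk}\mu$ over $\Delta_M$, and $U_{\rm sk}$, its minimum over $\Delta_M\cap\operatorname{range}\Omega$.

We write $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. For an index set $J$, put

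$$\operatorname{lev}(\mathcal S,J)=\sum_{i\in J}\|P_{\mathcal S}e_i\|^2,\qquad \lambda(J)=\sum_{i\in J}\lambda_i .$$

The leverages of all coordinates sum to $\dim\mathcal S$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between statements.

## 3 RELATED WORK

**Sequential products.** With access to $G$ and $G^\top$ separately, (1) is a ball–simplex matrix game. Karmarkar et al. (2026a) solve it with $\widetilde O(\gamma^{-2/3})$ products, and Karmarkar et al. (2026b) attain the same order in parallel depth. Kornowski & Shamir (2024) and Wu & Fang (2026) give nearly matching deterministic and randomized lower bounds on the total number of products. Those bounds leave open whether a batch of that size could finish in one pass. For Gram actions, we show that the pass count survives batches of size nearly $\sqrt M$.

**Parallel lower bounds.** Classical lower bounds for parallel convex optimization use nonsmooth objectives (Nemirovski, 1994; Balkanski & Singer, 2018). Hard quadratics are usually built by a random rotation (Braverman et al., 2020), which does not preserve the simplex. We use a sparse quadratic and hide it in noise.

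**Reusing a sketch.** Hutch++ combines a low-rank approximation with random probes of its residual (Meyer et al., 2021). Amsel et al. (2025) obtain a quadratic saving in structured matrix approximation by simulating queries from a sketch. Algorithm 1 applies both ideas to an optimization trajectory.

**What is classical here.** Stochastic multiplicative weights for margin problems appears in Clarkson et al. (2012). The auxiliary sequence in Lemma 1 is due to Nemirovski et al. (2009). Our cycle is a variant of the standard tridiagonal hard quadratic. Lemma 3 is a batched form of the block Krylov reduction of Chewi et al. (2024), and we include a proof. Truncated likelihood comparisons for adaptive products follow Simchowitz et al. (2018). The exchangeability argument in Appendix A.6 follows Cohen et al. (2015). To our knowledge, the mask and Theorems 1 and 2 are new.

## 4 WHAT A FEW PASSES CAN RECOVER

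### 4.1 ONE PASS COSTS THE SQUARE ROOT OF THE TASK COUNT

**Theorem 1 (One-pass complexity).**

*(a) For every $\epsilon\in(0,1)$ there is a $(1,b)$-policy with*

$$b\le\min\Big\{M,\ \frac{C\sqrt{M\log M}}{\epsilon\gamma}\Big\}$$

*that returns an $\epsilon$-faithful weighting with probability at least $0.9$ for every $K\in\mathcal K(M,\gamma)$.*

*(b) If $\gamma\le10^{-3}$, every successful $(1,b)$-policy has*

$$b\ge c\min\Big\{M,\ \frac{\sqrt{M\log M}}{\gamma}\Big\}.$$

The proofs are in Appendices A.1 and A.6. Part (b) covers the weakest descent target. Thus, in one pass and in the worst case, a positive margin costs the same order as a 5% objective guarantee.

### 4.2 MORE PASSES DO NOT CHANGE THE EXPONENT

**Theorem 2 (Square-root barrier).** *Let $1\le r\le\gamma^{-2/3}/100$. Every successful $(r,b)$-policy has*

$$b\ge c\sqrt M/r^9 .$$

*If the policy is deterministic, then $b\ge cM/r^9$.*

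The proofs are in Appendices A.5 and A.7. In particular, a successful policy with $b\le c\gamma^6\sqrt M$ needs $\Omega(\gamma^{-2/3})$ passes. Up to logarithms, it does no better than a policy with $b=1$.

**Corollary 1 (Threshold).** *Let $M\to\infty$ with $\gamma=M^{-o(1)}$ and $\gamma\le10^{-3}$. Let $b^\star(r)$ be the least batch size with which $r$ passes achieve $q(\lambda)\le1.05\,q^\star$ with probability at least $2/3$ throughout $\mathcal K(M,\gamma)$. Then*

$$b^\star(r)=\begin{cases}M^{1/2+o(1)},&1\le r\le\gamma^{-2/3}/100,\\[2pt] 1,&r\ge\gamma^{-2/3}(\log M)^C.\end{cases}$$

*For deterministic policies the first line becomes $M^{1-o(1)}$ and the second is unchanged.*

The first line follows from Theorems 1 and 2, and from the option of reading all $M$ columns. Appendix A.8 derives the second from Karmarkar et al. (2026a).

### 4.3 WHY THE HARD INSTANCE NEEDS A MASK

The hard Gram contains a cycle of $O(r)$ tasks at random positions. An acceptable weighting must put mass far along the cycle. Following the cycle column by column advances one step per pass, but dense queries could expose all of it at once by sparse recovery.

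We therefore add noise. It must be positive semidefinite with small diagonal, so that the optimum survives. It must also produce large responses, which suggests low rank. A low-rank Wishart matrix has clustered nonzero eigenvalues, so a few adaptive passes can cancel it with a polynomial filter. We instead spread the eigenvalues over $4r$ Chebyshev nodes. With high probability, no vector reachable in $r$ passes is then close to the kernel of the noise (Lemma 4). This lets a small shift of the noise imitate the unexplored part of the cycle (Lemma 5).

## 5 THE ONE-PASS POLICY

**Algorithm 1.** Inputs: accuracy $\epsilon$ and an even integer $4\le N\le M/2$.

1. Draw a standard Gaussian $\Omega\in\mathbb R^{M\times N}$ and independent uniform sign vectors $\omega_1,\dots,\omega_N\in\{\pm1\}^M$.
2. In one pass, obtain $K\Omega$ and $K\omega_1,\dots,K\omega_N$.
3. Form $K_{\rm sk}$ from $\Omega$ alone, and put $z_t=K\omega_t-K_{\rm sk}\omega_t$.
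4. Set $\nu=10^5M/N$, $\alpha=\epsilon/(200\nu)$ and $p_1=\mathbf 1/M$.
5. For $t=1,\dots,N$, set
$$u_t=K_{\rm sk}p_t+\langle z_t,p_t\rangle\,\omega_t,\qquad p_{t+1,i}\propto p_{t,i}\,e^{-\alpha u_{t,i}}.$$
6. Return $\lambda=\frac1N\sum_{t=1}^Np_t$.

With $K_{\rm sk}$ stored in factored form, the arithmetic cost is $O(MN^2)$.

**Each stored probe simulates a later query.** By symmetry, $\langle z_t,p_t\rangle=\langle\omega_t,(K-K_{\rm sk})p_t\rangle$. Hence $u_t$ is an unbiased estimate of $Kp_t$, although $p_t$ was unknown when the pass ran. Its second moment is of order $(M/N)\,q(p_t)$, and there are $N$ steps. These two factors of $N$ produce the square root.

**Corollary 2 (Certification in two passes).** *Append the single query $\lambda$ to the transcript. Its response decides whether $\lambda$ is $\epsilon$-faithful. If it is, the enlarged sketch has $U_{\rm sk}/L_{\rm sk}\le(1-\epsilon)^{-2}$.*

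*Proof.* The response gives $m(\lambda)$ and $q(\lambda)$, and $U_{\rm sk}\le q(\lambda)$. For the enlarged sketch $K_{\rm sk}\lambda=K\lambda$. So every $\mu\in\Delta_M$ satisfies

$$m(\lambda)\le\mu^\top K_{\rm sk}\lambda\le\sqrt{\mu^\top K_{\rm sk}\mu\cdot q(\lambda)}.$$

For faithful $\lambda$ this gives $L_{\rm sk}\ge(1-\epsilon)^2q(\lambda)$. This is the Cauchy–Schwarz endpoint of Anonymous (2027). □

**Why the output may leave the span.** ParetoTrace shows that an off-span weighting has unbounded regret over the Grams consistent with a realized sketch. There the Gram may depend on the queries. Theorem 1(a) fixes the Gram before the queries are drawn, and Corollary 2 then restores a guarantee that holds for every consistent Gram.

**The barrier is specific to Gram actions.** Suppose one can also compute $z_t=G^\top\xi_t$ for standard Gaussian $\xi_t$. Then $u_t=\langle z_t,p_t\rangle z_t$ is unbiased for $Kp_t$, and Cauchy–Schwarz gives $\mathbb E\|u_t\|_\infty^2\le C\log M\cdot q(p_t)$. By Lemma 1, one pass of $O(\log^2M/(\epsilon\gamma)^2)$ such products suffices, as one expects from random projection (Arriaga & Vempala, 2006). For constant $\gamma$, access to the factor is therefore exponentially stronger in one pass than access to the Gram.

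## 6 CONCLUSION AND LIMITATIONS

Few-pass MGDA needs about $\sqrt M$ Gram actions in the worst case, and that many suffice however strongly the gradients conflict. For one pass and fixed $\epsilon$, the dependence on $M$ and $\gamma$ is optimal up to constants. For $r\ge2$ we determine the exponent of $M$ and the pass threshold, but a factor polynomial in $r$, $1/\gamma$ and $\log M$ separates the bounds. The exponent $9$ is not optimized. At $r\asymp\gamma^{-2/3}$, the randomized bound is informative only for $M\gtrsim\gamma^{-12}$. Our model assumes exact arithmetic and counts a batch of dense queries as one pass. The constants are large, and we make no claim about wall-clock time.

## A PROOFS AND SUPPORTING THEORY

We use three published facts.

**(F1)** (Davidson & Szarek, 2001.) Let $a\ge a'$. The singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+u$ of $\sqrt a$, except with probability at most $2e^{-u^2/2}$.

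**(F2)** (Halko et al., 2011, Theorem 10.6.) Let $B\in\mathbb R^{M\times M}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $k+p\le M$ columns, where $k,p\ge2$. Then

$$\mathbb E\|(I-P_{\operatorname{range}(B\Omega)})B\|\le\Big(1+\sqrt{\tfrac k{p-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

**(F3)** (The Markov and Bernstein inequalities; Borwein & Erdélyi, 1995.) Let $f$ be a polynomial of degree at most $r$ with $\|f\|\le F$ on $[0,1]$. Then $\|f'\|\le2r^2F$ on $[0,1]$, and $\phi\mapsto f(\sin^2(\phi/2))$ is $rF$-Lipschitz. The vector-valued case follows from the scalar case by taking inner products.

### A.1 PROOF OF THEOREM 1(a)

**Lemma 1 (Noise proportional to the objective).** *Let $K\in\mathcal K(M,\gamma)$, $\nu\ge1$ and $\alpha=\epsilon/(200\nu)$. Run the update $p_{t+1,i}\propto p_{t,i}e^{-\alpha u_{t,i}}$ from the uniform vector. Suppose that, conditionally on the past,*

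$$\mathbb E u_t=Kp_t,\qquad \mathbb E\|u_t\|_\infty^2\le\nu\,q(p_t).$$

*If $N\ge32000\,\nu\log M/(\epsilon\gamma)^2$, then $\lambda=\frac1N\sum_{t\le N}p_t$ is $\epsilon$-faithful with probability at least $0.95$.*

*Proof.* Hoeffding's lemma gives $\log\sum_ip_{t,i}e^{-\alpha u_{t,i}}\le-\alpha\langle u_t,p_t\rangle+\alpha^2\|u_t\|_\infty^2/2$. Summing over $t$ gives, for every $i$,

$$\sum_t\langle u_t,p_t-e_i\rangle\le\frac{\log M}\alpha+\frac\alpha2\sum_t\|u_t\|_\infty^2 .$$

Put $\xi_t=u_t-Kp_t$. By Jensen's inequality, $\mathbb E\|\xi_t\|_\infty^2\le4\nu q(p_t)$ conditionally on the past. Let $p_t'$ follow the same update with $-\xi_t$ in place of $u_t$. Adding the two regret bounds gives

$$\sum_t\langle Kp_t,p_t-e_i\rangle+\sum_t\langle\xi_t,p_t-p_t'\rangle\le\frac{2\log M}\alpha+\frac\alpha2\sum_t\big(\|u_t\|_\infty^2+\|\xi_t\|_\infty^2\big).$$

The second sum on the left has mean zero and does not depend on $i$. Set $\bar q=\frac1N\sum_tq(p_t)$ and $g=\bar q-m(\lambda)$. Maximizing over $i$ and taking expectations,

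$$\mathbb Eg\le\frac{2\log M}{\alpha N}+\frac52\alpha\nu\,\mathbb E\bar q .$$

Convexity gives $q(\lambda)\le\bar q$, so $g\ge q(\lambda)-m(\lambda)\ge0$. By (2), $m(\lambda)\le(q^\star+\bar q)/2$, so $\bar q\le q^\star+2g$. Since $5\alpha\nu\le1/2$,

$$\mathbb Eg\le\frac{4\log M}{\alpha N}+5\alpha\nu q^\star\le\frac{\epsilon q^\star}{20}.$$

By Markov's inequality, $q(\lambda)-m(\lambda)\le\epsilon q^\star\le\epsilon q(\lambda)$ with probability at least $0.95$. □

Let $N$ be the least even integer above $C\sqrt{M\log M}/(\epsilon\gamma)$. If $2N>M$, read all columns and solve (1). Otherwise run Algorithm 1.

The residual is $R=K-K_{\rm sk}=K^{1/2}(I-P_{\operatorname{range}(K^{1/2}\Omega)})K^{1/2}$. Apply (F2) to $K^{1/2}$ with $k=p=N/2$. Since $\operatorname{tr}K\le M$, this gives $\mathbb E\|R\|^{1/2}\le9\sqrt{M/N}$. Hence $\|R\|\le32400M/N$ with probability at least $0.95$. Condition on such an $\Omega$.

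The probe $\omega_t$ is independent of the earlier steps, and $u_t=K_{\rm sk}p_t+\omega_t\omega_t^\top Rp_t$. So $u_t$ has conditional mean $Kp_t$. Cauchy–Schwarz and $K_{\rm sk}\preceq K$ give $\|K_{\rm sk}p_t\|_\infty^2\le q(p_t)$. Therefore

$$\mathbb E\|u_t\|_\infty^2\le2q(p_t)+2\|Rp_t\|^2\le2(1+\|R\|)\,q(p_t)\le\nu\,q(p_t).$$

For large $C$, Lemma 1 applies. The two failure probabilities sum to at most $0.1$. □

### A.2 THE HIDDEN CYCLE

Fix $r$, and put

$$n=8(r+1),\qquad\beta=\frac1{200n^3}.$$

If $r\le\gamma^{-2/3}/100$, then $\beta\ge\gamma^2$.

Let $(i_j)_{j\in\mathbb Z_n}$ be distinct indices with $i_0=1$. Let $A\in\mathbb R^{M\times M}$ be the adjacency matrix of the cycle with edges $\{i_j,i_{j+1}\}$. Write $|j|$ for cyclic distance from $0$, and $J_t=\{i_j:|j|\ge t\}$. Define

$$H=\tfrac14\big(I-\tfrac12A+aa^\top\big)+\beta\mathbf 1\mathbf 1^\top,\qquad a=e_1-\mathbf 1/n .$$

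Let $H^{(t)}$ be the same matrix after deleting every edge with an endpoint in $J_{t+1}$. It depends only on $(i_j)_{|j|\le t}$. The difference $H-H^{(t)}$ is supported on $J_t\times J_t$ and has norm at most $1/4$.

Call $W$ *admissible* if $W\succeq0$ and $W_{ii}\le\beta$ for all $i$. Every entry of such a matrix is at most $\beta$ in absolute value.

**Lemma 2 (Acceptable weightings reach far along the cycle).** *Let $K=H+W$ with $W$ admissible. Then $K\in\mathcal K(M,\sqrt\beta)$, and the uniform weighting on the cycle has objective at most $2\beta$. Every $\lambda\in\Delta_M$ with $q(\lambda)\le4\beta$ or $m(\lambda)>0$ satisfies $\lambda(J_{r+1})>\beta$.*

*Proof.* Since $\|A\|\le2$, we have $K\succeq\beta\mathbf 1\mathbf 1^\top$. Also $K_{ii}\le\frac12+2\beta\le1$. The uniform weighting on the cycle is annihilated by $I-A/2$ and by $a^\top$. This proves the first two claims.

Suppose $\lambda(J_{r+1})\le\beta$. Put $x_j=\lambda_{i_j}$ and $y=1/n-x_0=-a^\top\lambda$.

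*The objective is large.* By Cauchy–Schwarz,

$$4q(\lambda)\ge y^2+\frac12\sum_{j=0}^r(x_j-x_{j+1})^2\ge\frac{(1/n-x_{r+1})^2}{2(r+2)}\ge\frac1{8n^3}=25\beta .$$

So $q(\lambda)>4\beta$.

*The margin is not positive.* Suppose $m(\lambda)>0$. Then every coordinate of $(I-A/2+aa^\top)\lambda$ exceeds $-8\beta$. Put $s_j=(x_j+x_{-j})/2$ and $d_j=s_j-s_{j+1}$. The inequality at $i_0$, and the average of the inequalities at $i_j$ and $i_{-j}$, read

$$d_0>(1-\tfrac1n)y-8\beta,\qquad d_{j-1}<d_j+\frac{2y}n+16\beta\quad(1\le j\le r+1).$$

Since $d_{r+1}\le\beta$, the second family gives $d_j\le y_+/4+3n\beta$ for $0\le j\le r$, where $y_+=\max\{y,0\}$. Combining this with the first inequality and $n\ge16$ gives $y_+\le6n\beta$. Hence $d_j\le5n\beta$, and

$$\frac1n=y+s_{r+1}+\sum_{j=0}^rd_j\le6n\beta+\beta+\frac58n^2\beta\le2n^2\beta=\frac1{100n}.$$

This is a contradiction. □

### A.3 A FEW PASSES CANNOT CANCEL THE NOISE

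**Lemma 3 (Batched Krylov reduction).** *Let $X$ be a random symmetric $M\times M$ matrix whose law is invariant under orthogonal conjugation, with $M\ge r^2b$. Let $\mathcal S$ be the query span of a deterministic $(r,b)$-policy run on $X$. Let $\Gamma\in\mathbb R^{M\times rb}$ be an independent standard Gaussian matrix, and put $\mathcal R=\operatorname{range}[\Gamma,X\Gamma,\dots,X^{r-1}\Gamma]$. For every $\theta>0$,*

$$\Pr\big(\exists v\in\mathcal S:\|Xv\|<\theta\|v\|\big)\le\Pr\big(\exists v\in\mathcal R:\|Xv\|<\theta\|v\|\big).$$

*Proof.* Define an *exploration* as follows, starting from $\mathcal E_0=\{0\}$. At stage $t$ it chooses, as a function of its history, an orthonormal $b$-frame $F_t$ orthogonal to $\mathcal E_{t-1}$. It then learns $X$ on

$$\mathcal V_t=\mathcal E_{t-1}+\operatorname{range}F_t,$$

and sets $\mathcal E_t=\mathcal V_t+X\mathcal V_t$. There is room for the frame, because $\dim\mathcal E_{t-1}\le(r^2-1)b$ for $t\le r$. Write $\mathcal O(\mathcal E)$ for the group of orthogonal maps that fix $\mathcal E$ pointwise.

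*Step 1: conditional invariance.* We claim that, given the history through stage $t$, the law of $X$ is invariant under conjugation by $\mathcal O(\mathcal E_t)$. This holds at $t=0$. Given the history through stage $t-1$, induction lets us write $X=OX'O^\top$, where $O$ is Haar on $\mathcal O(\mathcal V_t)$ and independent of $X'$. The new observation is the restriction of $OX'$ to $\mathcal V_t$. Given $X'$ and this observation, $O$ is uniform on a coset $\mathcal O(\mathcal E_t)O_0$. This proves the claim.

*Step 2: the choice of frames does not matter.* Let $\Phi(X,F_1,\dots,F_t)$ be bounded, measurable and invariant under simultaneous rotation of its arguments. By Step 1, replacing $F_t$ with a uniformly random frame in $\mathcal E_{t-1}^\perp$ does not change $\mathbb E\Phi$. Averaging over that frame leaves an invariant function of $(X,F_1,\dots,F_{t-1})$ that does not depend on the exploration. By induction, $\mathbb E\Phi$ is the same for all explorations.

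*Step 3: comparison.* Take $\Phi$ to be the indicator that $\mathcal V_r$ contains a vector with $\|Xv\|<\theta\|v\|$. One exploration chooses its frames so that $\mathcal V_t$ contains the policy's queries through pass $t$. It has $\mathcal S\subseteq\mathcal V_r$. Another, given $\Gamma$, orthonormalizes the $t$-th block of $b$ columns of $\Gamma$ against $\mathcal E_{t-1}$. It has $\mathcal V_r\subseteq\mathcal R$ almost surely. Step 2 completes the proof. □

We now fix the noise. Let $C_0$ and then $C_1$ be large absolute constants, with $C_0$ an integer. Put

$$k=\max\{rb,\lceil\log M\rceil\},\qquad h=C_0k,\qquad\text{and assume }M\ge C_1r^5k. \tag{3}$$

Let $D$ be the diagonal matrix of order $4rh$ that repeats each of the nodes

$$\tau_l=\sin^2\frac{(2l-1)\pi}{16r},\qquad l=1,\dots,4r,$$

exactly $h$ times. Let $Z\in\mathbb R^{4rh\times M}$ be standard Gaussian.

**Lemma 4 (No reachable vector is nearly noiseless).** *Assume (3). Run any deterministic $(r,b)$-policy on $X=Z^\top DZ/M$. With probability at least $1-0.01/r$, every $v$ in its query span satisfies*

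$$\|DZv\|\ge\frac{\sqrt h}{320r^2}\|v\|. \tag{4}$$

*Proof.* Every use of (F1) below takes $u=\sqrt h/4$. Put $\delta=1/(128r^2)$, so that all nodes lie in $[2\delta,1-2\delta]$.

By (F1) and (3), $\|ZZ^\top/M-I\|\le\delta$. The nonzero eigenvalues of $X$ are those of $D^{1/2}ZZ^\top D^{1/2}/M$. By Weyl's inequality they form $4r$ groups of size $h$, with group $l$ inside $[\tau_l-\delta,\tau_l+\delta]$. In particular, all of them are at least $\delta$.

Write the matrix $\Gamma$ of Lemma 3 in an eigenbasis of $X$, and let $\Gamma_l\in\mathbb R^{h\times rb}$ consist of the rows in group $l$. By (F1), the singular values of every $\Gamma_l$ lie in $[\sqrt h/2,2\sqrt h]$, and $\|\Gamma\|\le2\sqrt M$.

Take any $v=\sum_{j<r}X^j\Gamma c_j\in\mathcal R$. Put

$$f(s)=\sum_{j<r}c_js^{j+1},\qquad F=\max_{s\in[0,1]}\|f(s)\|.$$

Every $\phi\in[0,\pi]$ is within $\pi/(8r)$ of some $(2l-1)\pi/(8r)$. So (F3) supplies a node with $\|f(\tau_l)\|\ge(1-\pi/8)F\ge F/2$.

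The coordinate of $Xv$ along an eigenvector with eigenvalue $s$ is the inner product of $f(s)$ with the corresponding row of $\Gamma$. Comparing $f(s)$ with $f(\tau_l)$ on group $l$ and using Minkowski's integral inequality,

$$\|Xv\|\ge\|\Gamma_lf(\tau_l)\|-\int_{\tau_l-\delta}^{\tau_l+\delta}\|\Gamma_lf'(s)\|\,ds\ge\Big(\frac14-8\delta r^2\Big)\sqrt h\,F\ge\frac{\sqrt h\,F}8 .$$

The component of $v$ in $\ker X$ is the projection of $\Gamma c_0$, and $c_0=f'(0)$. Its norm is therefore at most $4r^2\sqrt M\,F$. The remaining component has norm at most $\|Xv\|/\delta$. Hence

$$\|v\|\le160\,r^2\sqrt{M/h}\;\|Xv\|\qquad\text{for all }v\in\mathcal R .$$

Lemma 3 transfers this inequality to the policy's query span with no larger failure probability. One more use of (F1) gives $\|Z\|\le2\sqrt M$. Then $\|Xv\|\le2\|DZv\|/\sqrt M$, which yields (4).

The total failure probability is at most $2(4r+3)e^{-h/32}$. This is at most $0.01/r$ because $h\ge C_0r$. □

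### A.4 THE MASKING LEMMA

Let $\Xi$ be the symmetric part of an independent $M\times M$ standard Gaussian matrix. It is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The mask is

$$W=W_Z+\rho\,\Xi,\qquad W_Z=\frac\beta{16rh}Z^\top DZ+\frac\beta4I,\qquad\rho=\frac\beta{12\sqrt M}. \tag{5}$$

By (F1) and (3), with probability at least $0.99$ every column of $Z$ has squared norm at most $8rh$ and $\|\Xi\|\le3\sqrt M$. On that event $W$ is admissible.

We extend policies arbitrarily to all symmetric inputs. By Gram–Schmidt and padding, we may assume that each pass has exactly $b$ queries and that all queries are orthonormal.

**Lemma 5 (Masking).** *Assume (3), and fix a deterministic policy with at most $r$ passes of $b$ actions. Let $H_0,H_1$ be fixed symmetric matrices such that $E=H_1-H_0$ is supported on $J\times J$ and $\|E\|\le1$. Let $\mathcal A$ be a measurable set of transcripts whose query spans all satisfy $\operatorname{lev}(\mathcal S,J)\le\ell$. Write $\Pr_s$ for probability on input $H_s+W$. Then*

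$$\Pr\nolimits_1(\mathcal A)\le\exp\!\Big(\frac{C(r^6k\ell+M\ell^2)}{\beta^2}\Big)\sqrt{\Pr\nolimits_0(\mathcal A)}+\frac{0.01}r .$$

*Proof.* *Step 1: the transcript has a density.* Let $\Omega$ hold the queries, and put $\Pi=I-\Omega\Omega^\top$. Observing $K\Omega$ is equivalent to observing $K-\Pi K\Pi$. This is the orthogonal projection of $K$ onto the space of symmetric matrices $S$ with $\Pi S\Pi=0$.

These spaces grow from pass to pass and have deterministic dimensions. At each pass, extend an orthonormal basis using only earlier responses. The transcript is then a coordinate vector $o$ in a fixed Euclidean space. It determines the queries $\Omega_o$ and the linear coordinate map $\mathcal M_o$.

On input $S+\rho\Xi$ with $S$ fixed, each pass reveals fresh orthonormal coordinates of $\Xi$. So $o$ has density $\varphi(o-\mathcal M_oS)$, where $\varphi$ is the density of $N(0,\rho^2I)$.

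Let $\mathcal G$ be the event that (4) holds on the range of $\Omega_o$. It depends only on $Z\Omega_o$. For $s=0,1,2$, put $H_s=H_0+sE$ and

$$\pi_s(o)=\mathbb E_Z\big[\mathbf 1_{\mathcal G}\;\varphi\big(o-\mathcal M_o(H_s+W_Z)\big)\big].$$

By Fubini's theorem, $\int_{\mathcal A}\pi_s=\Pr_s(\mathcal A\cap\mathcal G)$. Given $\Xi$, the policy is a deterministic policy acting on $X$. Lemma 4 therefore gives $\Pr_1(\mathcal G^c)\le0.01/r$.

*Step 2: a shift of the noise imitates $E$.* Fix $o\in\mathcal A$. In the integral defining $\pi_s(o)$, the matrix $\Omega=\Omega_o$ is constant, so $Z\Omega$ and $Z\Pi$ are independent. Condition on a value of $Z\Omega$ for which $\mathcal G$ holds. Put

$$U=\frac\beta{16rh}DZ\Omega,\qquad\Theta=U(U^\top U)^{-1}\Omega^\top E\,\Pi,\qquad E'=\Omega\Omega^\top E\,\Omega\Omega^\top .$$

Then $\Theta\Omega=0$ and $\Theta^\top U=\Pi E\Omega$. Consequently $W_{Z+s\Theta}\Omega=W_Z\Omega+s\Pi E\Omega$, and

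$$(H_s+W_Z)\Omega=(H_0+W_{Z+s\Theta}+sE')\Omega .$$

Substitute $Z'=Z+s\Theta$, which leaves $Z\Omega$ unchanged. Up to a constant independent of $s$, the integrand over $Z'\Pi$ becomes

$$f_s=\exp\Big(-\frac12\|Z'\Pi-s\Theta\|_F^2-\frac1{2\rho^2}\big\|o-\mathcal M_o(H_0+W_{Z'})-s\mathcal M_oE'\big\|^2\Big).$$

The exponent is quadratic in $s$, so

$$f_1=e^{\kappa^2/2}\sqrt{f_0f_2},\qquad\kappa^2=\|\Theta\|_F^2+\rho^{-2}\|E'\|_F^2 .$$

*Step 3: the shift is small.* The rows of $\Omega$ indexed by $J$ have total squared norm at most $\ell$. Thus $\|E\Omega\|_F^2\le\ell$ and $\|E'\|_F\le\ell$. By (4), $\sigma_{\min}(U)^{-2}\le Cr^6k/\beta^2$. Hence

$$\kappa^2\le\kappa_0^2:=C(r^6k\ell+M\ell^2)/\beta^2 .$$

Cauchy–Schwarz over $Z'\Pi$ and $Z\Omega$ gives $\pi_1(o)\le e^{\kappa_0^2/2}\sqrt{\pi_0(o)\pi_2(o)}$. Integrate over $\mathcal A$, apply Cauchy–Schwarz again, and use $\int\pi_2\le1$. Adding $\Pr_1(\mathcal G^c)$ completes the proof. □

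### A.5 PROOF OF THEOREM 2 FOR RANDOMIZED POLICIES

Suppose $1\le b\le c\sqrt M/r^9$ with $c$ small. Then $r^9\le c\sqrt M$, and (3) holds. Draw the cycle uniformly subject to $i_0=1$, draw $W$ independently from (5), and run the policy on $H+W$. Fix the policy's random seed.

Let $\mathcal S_t$ be the span of the queries through pass $t$. Put

$$\eta=\frac{10^{-4}}{r^2},\qquad\ell=\frac{2nrb}{\eta M}\le\frac{Cr^4b}M ,$$

and define

$$\mathcal B_t=\{\operatorname{lev}(\mathcal S_t,J_t)>\ell\}\quad(1\le t\le r),\qquad\mathcal B_{r+1}=\{\lambda(J_{r+1})>\beta\}.$$

The event $\mathcal B_{t+1}$ is determined by the cycle and the transcript of the first $t$ passes.

*These events are rare on truncated inputs.* Run the policy on $H^{(t)}+W$, and condition on $W$ and $(i_j)_{|j|\le t}$. The run is then fixed, while each index in $J_{t+1}$ is uniform over at least $M/2$ values. So the expectation of $\operatorname{lev}(\mathcal S_{t+1},J_{t+1})$ is at most $2nrb/M$ for $t<r$. For $t=r$, the expectation of $\lambda(J_{r+1})$ is at most $2n/M\le\eta\beta$. Markov's inequality gives

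$$\Pr\nolimits_{H^{(t)}+W}(\mathcal B_{t+1})\le\eta\qquad(0\le t\le r). \tag{6}$$

The first queries do not depend on the input, so $\Pr(\mathcal B_1)\le\eta$ on the true input as well.

*They remain rare on the true input.* For each fixed cycle and $1\le t\le r$, apply Lemma 5 to the first $t$ passes, with

$$H_0=H^{(t)},\qquad H_1=H,\qquad J=J_t,\qquad\mathcal A=\mathcal B_{t+1}\setminus\mathcal B_t .$$

Since $\beta^{-2}\le Cr^6$ and $k\le rb+2\log M$, the exponent in the lemma is at most

$$C\,\frac{r^{17}b^2+r^{16}b\log M}M\le C\Big(c^2+c\,\frac{\log M}{M^{1/9}}\Big)\le1 .$$

Average over the cycle, using Jensen's inequality and (6). On the true input,

$$\Pr(\mathcal B_{r+1})\le\Pr(\mathcal B_1)+\sum_{t=1}^r\Pr(\mathcal B_{t+1}\setminus\mathcal B_t)\le\eta+r\Big(e\sqrt\eta+\frac{0.01}r\Big)<0.04 .$$

This holds for every seed, and hence on average over seeds.

When $W$ is admissible, Lemma 2 shows that the input lies in $\mathcal K(M,\gamma)$ and that an acceptable output implies $\mathcal B_{r+1}$. A successful policy would therefore have $\Pr(\mathcal B_{r+1})\ge0.99\cdot\frac23$, a contradiction. □

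### A.6 PROOF OF THEOREM 1(b)

Take $r=1$, so that $n=16$ and $\beta$ is an absolute constant with $\gamma^2\le\beta$. Suppose

$$1\le b\le c\min\{M,\sqrt{M\log M}/\gamma\}.$$

Then $M\ge1/c$, and (3) holds. We shrink about half of the gradients, chosen at random, which lowers the leverage of the queries on the cycle.

*The instance.* Draw a uniform set $L\subseteq\{2,\dots,M\}$ of size $\lfloor M/2\rfloor$. Draw the cycle uniformly outside $L$, with $i_0=1$. Put $\sigma=\gamma/\sqrt\beta\le1$. Let $\Lambda$ be diagonal, with entries $1$ on $L$ and $\sigma$ elsewhere. The input is $\Lambda K\Lambda$, where $K=H+W$ and $W$ is an independent mask.

For $\lambda\in\Delta_M$, let $\mu=\Lambda\lambda/\|\Lambda\lambda\|_1$. If $W$ is admissible, then

$$\lambda^\top\Lambda K\Lambda\lambda\ge\sigma^2\mu^\top K\mu\ge\gamma^2 .$$

So the input lies in $\mathcal K(M,\gamma)$. Its optimum is at most $2\beta\sigma^2$, by Lemma 2. An acceptable $\lambda$ therefore has $\mu^\top K\mu\le4\beta$ or $\min_i(K\mu)_i>0$. In either case $\mu(J_2)>\beta$.

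Fix the seed, so that the query span $\mathcal S$ is fixed. Given $L$, the policy is a one-pass policy on $K$, with query span $\Lambda\mathcal S$ and output $\mu$.

*The cycle has low leverage.* For $i\in J_1$, let $w_i$ be the leverage of coordinate $i$ in the restriction of $\mathcal S$ to the coordinates $L\cup\{i\}$. Given the set $L\cup\{i\}$, the index $i$ is uniform in it, and the leverages over that set sum to at most $b$. Hence $\mathbb Ew_i\le2b/M$. With probability at least $0.99$,

$$\sum_{i\in J_1}w_i\le3000\,b/M\le\tfrac12 .$$

Every $v\in\mathcal S$ satisfies $v_i^2\le w_i(v_i^2+\|v_L\|^2)$. On the event above, this gives $(\Lambda v)_i^2\le2\sigma^2w_i\|\Lambda v\|^2$. Therefore

$$\operatorname{lev}(\Lambda\mathcal S,J_1)\le\ell:=6000\,\sigma^2b/M .$$

*The output misses the cycle.* Replace $H$ with $H^{(1)}$, and condition on $L$, $i_{\pm1}$ and $W$. Each index in $J_2$ is then uniform over at least $M/4$ values, and $\mu$ is fixed. So $\Pr(\mu(J_2)>\beta)\le C/M$ on the truncated input.

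For each $L$ and cycle satisfying the leverage bound, apply Lemma 5 with $H_0=H^{(1)}$, $H_1=H$ and $J=J_1$. Its exponent is at most

$$C(k\ell+M\ell^2)\le C\,\frac{\gamma^2b^2+b\log M}M\le\frac14\log M .$$

After averaging with Jensen's inequality, the true input satisfies

$$\Pr(\mu(J_2)>\beta)\le0.01+M^{1/4}\sqrt{C/M}+0.01\le0.03 .$$

As in Appendix A.5, this rules out success. □

### A.7 PROOF OF THEOREM 2 FOR DETERMINISTIC POLICIES

Suppose $1\le b\le cM/r^9$. Call an index $i$ *light* for $\mathcal S_t$ if $\|P_{\mathcal S_t}e_i\|^2\le2rb/M$. At least half of the indices are light. An index that is light for $\mathcal S_t$ is light for all earlier spans. Put $\Pi_0=I$ and $\Pi_t=I-P_{\mathcal S_t}$.

Start from $K^{(0)}=H^{(0)}+\frac\beta2I$. After the policy submits pass $t$, choose unused indices $i_{\pm t}$ that are light for $\mathcal S_t$. Answer with

$$K^{(t)}=K^{(t-1)}+\Pi_{t-1}E_t\Pi_{t-1},\qquad E_t=H^{(t)}-H^{(t-1)} .$$

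After the policy outputs $\lambda$, complete the cycle with unused indices that are light for $\mathcal S_r$ and have $\lambda_i\le4/M$. At least $M/4$ indices have both properties. Put $E_{r+1}=H-H^{(r)}$ and

$$K=K^{(r)}+\Pi_rE_{r+1}\Pi_r .$$

Every increment made after pass $t$ annihilates $\mathcal S_t$, so $K$ reproduces the whole transcript.

For $t\ge2$, the matrix $E_t$ is supported on indices that are light for $\mathcal S_{t-1}$. There are four such indices if $t\le r$, and at most $n$ if $t=r+1$. Also $\|E_t-\Pi_{t-1}E_t\Pi_{t-1}\|\le2\|E_tP_{\mathcal S_{t-1}}\|$. Summing over $t$,

$$\Big\|K-H-\frac\beta2I\Big\|\le Cr\sqrt{rb/M}\le\frac\beta2 .$$

Thus $K-H$ is admissible, and $K\in\mathcal K(M,\gamma)$. But $\lambda(J_{r+1})\le4n/M\le\beta$, so by Lemma 2 the output is not acceptable. □

### A.8 THE SEQUENTIAL ENDPOINT OF COROLLARY 1

Karmarkar et al. (2026a, Theorem 1.2) give a deterministic algorithm for matrices $B\in\mathbb R^{M\times d}$ with rows of norm at most one. It makes $T=\varepsilon^{-2/3}\operatorname{polylog}(M,d,1/\varepsilon)$ queries $(x,y)\mapsto(Bx,B^\top y)$. It returns a pair $(\hat x,\hat y)$ with duality gap at most $\varepsilon$ for

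$$\min_{\|x\|\le1}\ \max_{y\in\Delta_M}\ y^\top Bx .$$

If $BB^\top=K$, this game has value $-\sqrt{q^\star}$, so $\sqrt{q(\hat y)}\le\sqrt{q^\star}+\varepsilon$. Taking $\varepsilon=\gamma/50$ gives $q(\hat y)\le1.05\,q^\star$.

It remains to simulate each query with one Gram action. Take $d=2M$. If $T\ge M$, read one column per pass instead. Otherwise let $B=K^{1/2}V^\top$, where the isometry $V:\mathbb R^M\to\mathbb R^{2M}$ is defined during the run.

At query $(x_t,y_t)$, obtain $Ky_t$. If $K^{1/2}y_t$ has a nonzero component orthogonal to the earlier vectors $K^{1/2}y_s$, let $V$ send its direction to a unit vector orthogonal to $x_1,\dots,x_t$ and to the range defined so far. Complete $V$ in the same way at the end. Since $T<M$, there is always room.

The vector $B^\top y_t$ is computable by Gram–Schmidt from the known numbers $y_s^\top Ky_{s'}$. The projection of $x_t$ onto the range of $V$ is a known combination $\sum_{s<t}c_sB^\top y_s$. Hence $Bx_t=\sum_{s<t}c_sKy_s$ is known as well. This gives a deterministic $(T,1)$-policy. □
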